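# The Price of Offline Sampling in Stochastic MPC: Sample Complexity of Convex Constraints with Bounded Conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline sampling replaces a linear chance constraint on $n$ states and $m$ decision variables by a set that is computed once. Up to logarithms, $(n+m)/\varepsilon$ samples make this set safe at risk level $\varepsilon$, but this guarantee does not limit its conservatism. We study the worst-case number of samples when the set must also be convex in the decisions and contain every point of risk at most $\varepsilon/\kappa$. The task is impossible for $\kappa<m$. For $\kappa$ between a large constant multiple of $m$ and any fixed polynomial in $(n+m)/\varepsilon$, we prove that $m(n+m)/\varepsilon$ samples are necessary and sufficient, up to logarithmic factors. The lower bound covers every design that accesses the distribution only through samples. For fixed $\varepsilon$, it shows that a sample size linear in $n+m$ forces $\kappa\ge e^{\Omega(\sqrt m)}$. The upper bound is attained by an explicit, polynomial-size system of linear inequalities with auxiliary variables.

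## 1 Introduction

Stochastic Model Predictive Control (SMPC) commonly relies on sampling to handle chance constraints under general distributions. In the online version, each time step uses fresh samples, and the scenario approach [2,3] certifies the optimizer. Lorenzen, Dabbene, Tempo and Allgöwer [1] instead sample once and certify the entire feasible set, using statistical learning theory [4]. A fixed convex set allows invariant sets to be constructed, which gives recursive feasibility. Both sample sizes are linear in the dimension, so moving the sampling offline appears to cost little.

The two guarantees are different, however. With good probability, the online solution is at least as good as the optimum at a moderately smaller risk level [3]. The offline guarantee is only an inclusion in the chance constrained set, which the set $\{0\}$ satisfies as well. Probabilistic scaling [5], which controls the complexity of the offline set, has the same one-sided guarantee. Analytic convex approximations [6] likewise come without a distribution-free bound on the loss in risk level.

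This paper determines the cost of a two-sided guarantee. We ask for a safe set that is convex in the $m$ decisions at each of the states in $\mathbb R^n$, and that contains all points of risk at most $\varepsilon/\kappa$. For $\kappa$ at least a large multiple of $m$ and at most polynomial, the worst-case sample complexity is $m(n+m)/\varepsilon$ up to logarithms. If either convexity or uniformity over the set is dropped, a linear number of samples suffices. The factor $m$ is the price of asking for both.

The lower bound is the main contribution. It constructs low-risk points whose defining coordinates are statistically independent of the sample, so that no design can single them out. The upper bound is constructive: the set is an intersection of convex hulls of small scenario polyhedra. To our knowledge, it is the first polynomial-size convex approximation that achieves the optimal order $\kappa=O(m)$ for every distribution.

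The upper bound draws on several earlier ideas. Convex hulls of scenario solutions, and the dimension factor they introduce in the risk, appear in [7]. We represent convex hulls as in [8], and alternating them with intersections follows the amplification of monotone formulas in [9]. The closest technical work concerns centerpoints [10,11], where quadratic sample sizes occur as upper bounds. Lemma 8 below is a version, with an exponential tail, of the balancing argument of Dutta and Dutta [11], combined with a reweighting lemma from [12].

Section 2 states the problem and two benchmarks. Section 3 proves both bounds and transfers them to SMPC. Section 4 lists the remaining gaps, and the appendices contain two concentration arguments.

**Notation.** We write $\mathbb N_1^j=\{1,\dots,j\}$, $[y]_i$ for the $i$-th entry of $y$, and $e_i$ for the $i$-th unit vector. Vector inequalities are componentwise. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

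## 2 Problem Setup and Preliminary Results

Let $z=(x,u)\in\mathbb R^n\times\mathbb R^m$, with $n\ge0$, $m\ge1$ and $d=n+m$. In SMPC, $x$ is the measured state and $u$ collects the optimization variables. For a random matrix $G\in\mathbb R^{p\times d}$ with law $\mathbb P$, define

$$
V(z)=\mathbb P\{Gz\not\le\mathbf 1\},\qquad \mathbb C_\varepsilon=\{z\mid V(z)\le\varepsilon\}.
$$

The case $p=1$ is the individual chance constraint of [1], and $p>1$ gives a joint one.

**Definition 1.** An *offline convex design* maps $N$ iid samples $G^{(1)},\dots,G^{(N)}$ and an independent random seed to a set $\mathbb K\subseteq\mathbb R^d$ whose sections $\{u\mid(x,u)\in\mathbb K\}$ are all convex. Membership of each fixed $z$ must be measurable. Let $N^*$ be the least $N$ for which some design satisfies

$$
\mathbb C_{\varepsilon/\kappa}\subseteq\mathbb K\subseteq\mathbb C_\varepsilon \tag{1}
$$

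with confidence $1-\delta$ for every law $\mathbb P$. We call $\kappa$ the *conservatism*.

No restriction is placed on computation or on the description of $\mathbb K$. Joint convexity in all variables, as used in [1], is the case $n=0$, $m=d$.

### 2.1 Online Sampling and Nonconvex Approximations

Let $\nu(z)$ count the samples with $G^{(i)}z\not\le\mathbf 1$. The *pattern* of $z$ records which of the $Np$ sampled rows it violates. By the VC bound in [1, Appendix A] and Sauer's lemma, for $N\ge d$ there are at most

$$
\Pi(N)=(eNp/d)^d
$$

patterns. The following estimates are proved in Appendix A.

**Proposition 2 (Violation Counts).** *Let $N\ge k\ge d$ and $J\ge4$ be integers with $2JN\varepsilon/\kappa\le k$. Then*

$$
\Pr\{\exists z:\ V(z)>\varepsilon,\ \nu(z)\le N\varepsilon/2\}\le4\Pi(2N)e^{-N\varepsilon/16}, \tag{2}
$$

$$
\Pr\{\exists z:\ V(z)\le\varepsilon/\kappa,\ \nu(z)\ge k\}\le2\Pi(4N)(4/J)^{k-d}. \tag{3}
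$$

Two known benchmarks put Definition 1 in context.

*Without convexity.* The sample approximation $\{z\mid\nu(z)\le N\varepsilon/2\}$, of the type studied in [13], satisfies (1) with $\kappa=64$ and $N=O((d\ln(2p/\varepsilon)+\ln(1/\delta))/\varepsilon)$. This follows by taking $J=8$ and $k=\lfloor N\varepsilon/2\rfloor$.

*Without uniformity.* Fix a state and a convex cost. Under the usual existence and uniqueness assumptions, $N=O((m+\ln(1/\delta))/\varepsilon)$ samples make the scenario solution safe [2]. Any fixed competitor of risk at most $\delta/N$ is feasible with probability at least $1-\delta$. For constant $\delta$, this corresponds to $\kappa=O(m)$.

## 3 Offline Sampling with Bounded Conservatism

**Example 3.** In the example of [1], $G=[\cos\alpha\ \ \sin\alpha]$ with $\alpha$ uniform. Each sampled constraint removes points arbitrarily close to the unit disk, and these have arbitrarily small risk. The intersection of the sampled constraints therefore satisfies (1) for no finite $\kappa$.

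Some conservatism is unavoidable. Let $\kappa<m$ and choose $\rho$ with $\varepsilon<\rho\le\min\{1,m\varepsilon/\kappa\}$. Let each constraint $[u]_i\le1$ occur with probability $\rho/m$, and let $G=0$ otherwise. The points $u=2me_i$ have risk at most $\varepsilon/\kappa$, while their mean has risk $\rho>\varepsilon$. Thus $N^*=\infty$.

It is therefore natural to measure conservatism by

$$
\gamma=\ln(\kappa/m).
$$

**Theorem 4 (Lower Bound).** *Let $0<\varepsilon\le1/2$, $0<\delta\le1/3$ and $\kappa\ge em$. Then*

$$
N^*\ge c\,\frac{md}{\varepsilon\gamma^2}. \tag{4}
$$

*If in addition $d\ge4$ and $\ln(1/\varepsilon)\ge C\gamma^2$, then*

$$
N^*\ge c\,\frac{md}{\varepsilon\gamma}\ln\frac1\varepsilon. \tag{5}
$$

*Both bounds already hold for $p=1$ and a finite family of finitely supported laws.*

**Theorem 5 (Upper Bound).** *Let $\varepsilon,\delta\in(0,1/2]$ and $\kappa\ge\kappa_0m$, where $\kappa_0=13000$. The design of Section 3.2 satisfies (1) with confidence $1-\delta$, for every law, using*

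$$
N\le\frac C\varepsilon\left[md+\Big(1+\frac m\gamma\Big)\Big(d\ln\frac{mp}\varepsilon+\ln\frac1\delta\Big)\right] \tag{6}
$$

*samples. Each section of $\mathbb K$ is described by an explicit linear system with at most*

$$
\frac{Cp}{\varepsilon}\,m^{5/4}\Big(d\ln\frac{mp}{\varepsilon\delta}\Big)^{9/4} \tag{7}
$$

*constraints and auxiliary variables.*

**Corollary 6.** *Let $p=1$, $\delta=1/3$ and $\varepsilon\le1/2$.*

1. *If $\kappa/m\ge\kappa_0$ is fixed, $d\ge4$ and $\varepsilon\le1/(2m)$, then*
$$N^*=\Theta\Big(\frac{m(n+m)}\varepsilon\ln\frac1\varepsilon\Big).$$
2. *Fix $\varepsilon$ and $A$. There is $c'=c'(\varepsilon,A)>0$ such that, for large $m$, any design that achieves (1) for every law with $N\le Ad$ samples has $\kappa\ge e^{c'\sqrt m}$.*

*Proof.* For the first claim, combine (6) with (5) when $\ln(1/\varepsilon)\ge C\gamma^2$, and with (4) otherwise. For the second, apply (4) with $\max\{\kappa,em\}$ in place of $\kappa$. ∎

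The first rate is $m$ times that of [1]. The second claim applies to every convex design that uses the sample budget of [1], whatever constraint removal, discarding or scaling it performs.

### 3.1 Proof of the Lower Bound

It suffices to treat $p=1$, since zero rows can be appended. Set $r=\lceil m/2\rceil$ and $d'=d-r\ge\lfloor d/2\rfloor$. Write $z=(w,y)$, where $y$ consists of the last $r$ decisions. For fixed $w$, every design is convex in $y$.

The proof uses a random law. Convexity forces a design to accept a dangerous average or to reject one of $r$ candidates. The next lemma turns this into a lower bound when the candidates are independent of the data.

**Lemma 7.** *Suppose the following finitely valued random objects are defined on one probability space:*

- *a law $\mathbb P$, with risk function $V$;*
- *a record $\omega$ containing $N$ samples that, given $\mathbb P$, are iid with law $\mathbb P$;*
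- *vectors $y^1,\dots,y^r$ determined by $\omega$, and their mean $y^0$;*
- *iid vectors $w^0,\dots,w^r$, jointly independent of $\omega$.*

*If, with probability at least $3/4$,*

$$
V(w^0,y^0)>\varepsilon\quad\text{and}\quad V(w^i,y^i)\le\varepsilon/\kappa\ \text{ for all } i\in\mathbb N_1^r, \tag{8}
$$

*then $N^*>N$ for $\delta\le1/3$.*

*Proof.* Take a design that uses at most $N$ samples, and condition on $\omega$ and on the seed. The events

$$
E_0=\{(w^0,y^0)\in\mathbb K\},\qquad E_i=\{(w^i,y^i)\notin\mathbb K\},\quad i\in\mathbb N_1^r,
$$

are then independent. Denote their probabilities by $\theta_0,\dots,\theta_r$.

For each fixed $w$, convexity implies that $(w,y^0)\in\mathbb K$ or that $(w,y^i)\notin\mathbb K$ for some $i\ge1$. Since the $w^i$ have the same distribution, $\sum_i\theta_i\ge1$. Hence some $E_i$ occurs with probability $1-\prod_i(1-\theta_i)\ge1-1/e$.

Together with (8), any $E_i$ contradicts (1). The design thus fails with probability at least $1-1/e-1/4>1/3$ on average over $\mathbb P$, and therefore for some fixed law. ∎

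**Proof of (4).** Put $h=\lceil\gamma\rceil+2\le4\gamma$, $b=16h$ and $\lambda=\lfloor d'/b\rfloor$.

If $\lambda=0$, then $d\le32h$, so it is enough to show $N^*\ge1/(6\varepsilon)$. Compare the law $G=0$ with the law that imposes $[z]_1\le1$ with probability $2\varepsilon$ and is zero otherwise. The point $2e_1$ must be accepted with probability at least $2/3$ under the first law and at most $1/3$ under the second. The two sample distributions have total variation distance at most $2N\varepsilon$, which gives the claim.

Now let $\lambda\ge1$ and $N=\lfloor r\lambda/(32eh\varepsilon)\rfloor$.

*The law.* Index $\lambda b$ entries of $w$ by pairs $(l,t)\in\mathbb N_1^\lambda\times\mathbb N_1^b$. Draw hidden letters $\sigma_{il}\in\mathbb N_1^b$ independently and uniformly, for $i\in\mathbb N_1^r$ and $l\in\mathbb N_1^\lambda$.

Given these letters, a sample is $G=0$ with probability $1-2\varepsilon$. Otherwise we draw $i\in\mathbb N_1^r$ and $l_1,\dots,l_h\in\mathbb N_1^\lambda$ independently and uniformly, and the sample is the constraint

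$$
[y]_i-\sum_{j=1}^h[w]_{(l_j,\sigma_{il_j})}\le1. \tag{9}
$$

The record $\omega$ contains the samples, together with the indices and letters that occur in them.

For a word $\tau\in(\mathbb N_1^b)^\lambda$, let $w(\tau)$ equal $2r$ at the entries $(l,\tau_l)$ and zero elsewhere. Let $\Delta_i(\tau)$ be the fraction of positions $l$ with $\tau_l\ne\sigma_{il}$. If the entries of $y$ lie in $\{0,2,2r\}$, then $(w(\tau),y)$ violates (9) exactly when $[y]_i>0$ and $\tau_{l_j}\ne\sigma_{il_j}$ for all $j$. Therefore

$$
V(w(\tau),y)=\frac{2\varepsilon}r\sum_{i:\,[y]_i>0}\Delta_i(\tau)^h. \tag{10}
$$

*The candidates.* For $i\ge1$, set $\tau^i_l=\sigma_{il}$ if the pair $(i,l)$ does not occur in $\omega$. If it does occur, let $\tau^i_l$ be a fresh uniform letter. Let $\tau^0$ be a fresh uniform word.

Given $\omega$, the unobserved letters remain independent and uniform. Hence the vectors $w^i=w(\tau^i)$ are iid and jointly independent of $\omega$.

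Let $N_i$ count the samples with index $i$, and let $I=\{i\mid hN_i\le\lambda/e\}$. Set $y^i=2re_i$ for $i\in I$ and $y^i=0$ otherwise. Then $y^0$ equals $2$ on $I$ and zero elsewhere.

*Verification of (8).* For $i\notin I$, the risk of $(w^i,y^i)$ is zero. For $i\in I$, we have $\Delta_i(\tau^i)\le hN_i/\lambda\le1/e$, so

$$
V(w^i,y^i)\le\frac{4\varepsilon}m e^{-\gamma-2}\le\frac\varepsilon\kappa .
$$

Markov's inequality gives $\Pr\{i\notin I\}\le2eh\varepsilon N/(r\lambda)\le1/16$. Also,

$$
\mathbb E[1-\Delta_i(\tau^0)^h]\le h\,\mathbb E[1-\Delta_i(\tau^0)]=h/b=1/16 .
$$

The nonnegative variable $1-r^{-1}\sum_{i\in I}\Delta_i(\tau^0)^h$ thus has mean at most $1/8$. It is below $1/2$ with probability at least $3/4$, and in that case $V(w^0,y^0)>\varepsilon$ by (10).

Lemma 7 yields $N^*\ge r\lambda/(32eh\varepsilon)$. Since $r\ge m/2$ and $\lambda\ge d'/(32h)\ge d/(96h)$, (4) follows. ∎

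The second construction consists of many discretized copies of the circle in Example 3.

**Proof of (5).** Put $\lambda=\lfloor d'/2\rfloor\ge\lfloor d/4\rfloor$, so that $r\le4\lambda$. Define

$$
s=\Big\lfloor\frac1{4\varepsilon}\Big\rfloor,\qquad \eta=\frac{e^{-\gamma}}{32},\qquad K=\Big\lfloor\frac{\ln s}{2\ln(1/\eta)}\Big\rfloor,\qquad N=\Big\lfloor\frac{r\lambda sK}{e^2}\Big\rfloor .
$$

If the constant in the hypothesis is large enough, then $s\ge\max\{3,1/(8\varepsilon)\}$ and $K\ge4\ln(1/\eta)$.

*The law.* Let $a_1,\dots,a_s$ be equally spaced unit vectors in the plane. Group $2\lambda$ entries of $w$ into planar vectors $w_1,\dots,w_\lambda$.

Call a triple $\alpha=(i,l,t)\in\mathbb N_1^r\times\mathbb N_1^\lambda\times\mathbb N_1^s$ an *atom*. Independently, each atom is *light* with probability $1/16$. Set $\sigma_\alpha=\eta$ for light atoms and $\sigma_\alpha=1/2$ for the others.

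A sample visits a uniformly random atom. With probability $\sigma_\alpha$ it returns the constraint

$$
[y]_i+a_t^\top w_l\le1,
$$

and otherwise it returns $G=0$. The record $\omega$ lists all visits and their outcomes.

For $\tau\in(\mathbb N_1^s)^\lambda$, let $w(\tau)$ have $w_l=a_{\tau_l}$, with any unused entry zero. Put $\beta=1-\cos(2\pi/s)$. For $y\in[0,\beta]^r$, the point $(w(\tau),y)$ violates the constraint above exactly when $[y]_i>0$ and $t=\tau_l$. Thus

$$
V(w(\tau),y)=\frac1{r\lambda s}\sum_{i:\,[y]_i>0}\ \sum_{l=1}^\lambda\sigma_{(i,l,\tau_l)}. \tag{11}
$$

*The candidates.* Given $\omega$, the types of the atoms are independent. Let $\pi_\alpha$ be the posterior probability that $\alpha$ is light. Each visit multiplies the likelihood ratio in favor of lightness by at least $2\eta$. An atom with fewer than $K$ visits therefore has

$$
\pi_\alpha\ge(2\eta)^{K-1}/16\ge\eta^K\ge s^{-1/2}. \tag{12}
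$$

We may generate the same joint distribution in reverse order. First draw $\omega$. Then draw independent uniform variables $U_\alpha\in[0,1]$, and declare $\alpha$ light if $U_\alpha\le\pi_\alpha$. For $i\ge1$, set

$$
\tau^i_l=\arg\min_t U_{(i,l,t)},\qquad y^i=\beta e_i,
$$

and let $\tau^0$ be a fresh uniform word. The vectors $w^i=w(\tau^i)$ are iid and jointly independent of $\omega$.

*Verification of (8).* Among the atoms $(i,l,\tau^0_l)$, the expected light fraction is $1/16$. With probability at least $7/8$ this fraction is below $1/2$. Then (11) gives $V(w^0,y^0)>1/(4s)\ge\varepsilon$.

Fix $i\ge1$. Call $l$ *bad* if $\min_tU_{(i,l,t)}>s^{-1/2}$, or if the atom $(i,l,\tau^i_l)$ has at least $K$ visits. If $l$ is not bad, this atom is light by (12).

The first alternative has probability at most $e^{-\sqrt s}\le e^{-K}$. For the second, any $j$ given distinct atoms all receive at least $K$ visits with probability at most

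$$
\left[\binom NK(r\lambda s)^{-K}\right]^j\le e^{-Kj}.
$$

The minima, the minimizers and $\omega$ are mutually independent. Summing over the alternatives shows that $j$ given positions are all bad with probability at most $(2e^{-K})^j\le(2\eta^4)^j$.

Take $j=\lceil\eta\lambda\rceil$. Since $\xi^j\le\xi/j$ for $0\le\xi\le1/2$, the probability of at least $j$ bad positions is at most

$$
\binom\lambda j(2\eta^4)^j\le(2e\eta^3)^j\le\frac{2e\eta^2}\lambda .
$$

The union over the $r\le4\lambda$ values of $i$ has probability at most $8e\eta^2<1/8$. Outside this event, every $i\ge1$ has fewer than $\eta\lambda$ bad positions, and

$$
V(w^i,y^i)\le\frac{2\eta}{rs}\le\frac{32\eta\varepsilon}m=\frac\varepsilon\kappa .
$$

Lemma 7 yields $N^*\ge r\lambda sK/e^2$. Since $K\ge c\ln(1/\varepsilon)/\gamma$, (5) follows. ∎

### 3.2 Offline Constraint Design

By Proposition 2, we need a set that accepts all points with at most $k$ violations and rejects those with $Cmk$ or more. Carathéodory's theorem shows that the sectionwise convex hull of $\{\nu\le k\}$ has this property. Its direct description involves $\binom Nk$ polyhedra. We show that polynomially many suffice.

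**Design.** Given integers $k\ge d$ and $N\ge400mk$, set

$$
R=\Big\lceil\ln\frac{4\Pi(N)}\delta\Big\rceil,\quad a=1+\frac{\ln(mR)}{14},\quad M=\lceil2Re^{3a}\rceil,\quad h=\Big\lceil\frac{aN}k\Big\rceil .
$$

For each $g\in\mathbb N_1^R$ and $j\in\mathbb N_1^M$, independently draw a *block* $S_{gj}$ of $2h$ iid uniform indices from $\mathbb N_1^N$. Let $\mathbb K$ consist of the pairs $(x,u)$ for which there exist $u_{gj}\in\mathbb R^m$ and $t_{gj}\ge0$ with

$$
\sum_{j=1}^Mu_{gj}=u,\qquad\sum_{j=1}^Mt_{gj}=1,\qquad G^{(i)}\begin{bmatrix}t_{gj}x\\u_{gj}\end{bmatrix}\le t_{gj}\mathbf 1\quad(i\in S_{gj}) \tag{13}
$$

for all $g,j$. For fixed $x$, this system is linear. Each group $g$ is the convex hull formulation [8] for $M$ scenario polyhedra. Constructing (13) requires no optimization.

Safety rests on the following lemma, proved in Appendix B. The vector $\zeta$ does not depend on the block, so all blocks in a group can supply the same separating direction.

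**Lemma 8.** *Let $T\subseteq\mathbb N_1^N$ be nonempty, let $b_i\in\mathbb R^m$ for $i\in T$, and put $\mu=h|T|/N$. There is $\zeta\in\mathbb R^m$ such that a random block $S$ admits a representation*

$$
\zeta=\sum_{i\in S\cap T}\lambda_ib_i,\qquad\lambda_i\ge0,\qquad\sum_i\lambda_i>0, \tag{14}
$$

*except with probability at most $(2m+2\mu+1)e^{-\mu/(22m)}$.*

**Proposition 9.** *For any fixed samples, with probability at least $1-\delta/2$ over the blocks,*

$$
\{z\mid\nu(z)\le k\}\subseteq\mathbb K\subseteq\{z\mid\nu(z)<400mk\}.
$$

*Proof.* Note that $k/N\le1/400$ and $a\le hk/N\le1.01a$.

Fix a pattern with at most $k$ violated samples. A block avoids them with probability at least $(1-k/N)^{2h}\ge e^{-3a}$. If every group contains such a block, then every $z$ with this pattern satisfies (13): assign $(u_{gj},t_{gj})=(u,1)$ to that block and zero to the others. This fails with probability at most $Re^{-2R}\le e^{-R}$.

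Next fix a pattern with at least $400mk$ violated samples. Choose a set $T$ of exactly $400mk$ of them. For each $i\in T$, choose one violated row $f_i^\top x+b_i^\top u\le1$. These choices depend only on the pattern.

In Lemma 8 we have $400ma\le\mu\le404ma$. A block therefore fails (14) with probability at most $811me^{-17a}$. A given group contains a failing block with probability at most

$$
3Re^{3a}\cdot811me^{-17a}=2433e^{-14}<e^{-1}.
$$

Except with probability $e^{-R}$, some group $g$ has no failing block.

Suppose that $z=(x,u)$ has this pattern and satisfies (13). Put $s_i=f_i^\top x+b_i^\top u-1>0$. For $i\in S_{gj}\cap T$,

$$
b_i^\top u_{gj}\le t_{gj}(b_i^\top u-s_i).
$$

Combining these inequalities with the coefficients in (14) gives $\zeta^\top u_{gj}\le t_{gj}(\zeta^\top u-\bar s_j)$ for some $\bar s_j>0$. Summing over $j$ gives $0\le-\sum_jt_{gj}\bar s_j<0$, a contradiction.

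A union bound over the patterns costs at most $\Pi(N)e^{-R}\le\delta/4$. ∎

**Proof of Theorem 5.** Let $\Lambda=d\ln(mp/\varepsilon)+\ln(1/\delta)$. For a large absolute constant $C_1\ge64$, choose

$$
k=\Big\lceil C_1\Big(d+\frac\Lambda m+\frac\Lambda\gamma\Big)\Big\rceil,\qquad N=\Big\lceil\frac{800mk}\varepsilon\Big\rceil,\qquad J=\Big\lfloor\frac\kappa{1602m}\Big\rfloor .
$$

Then $N\le801mk/\varepsilon$, which gives both (6) and $2JN\varepsilon/\kappa\le k$. Moreover, $J\ge8$ and

$$
\ln(J/4)\ge\max\{\ln2,\gamma-10\}\ge\gamma/16 .
$$

Since $k\ge C_1d$, a sufficiently large $C_1$ ensures

$$
\ln\frac{16\Pi(4N)}\delta\le\Lambda+d\ln\frac{9000k}d+\ln16\le\Lambda+\frac k{64}.
$$

Both $N\varepsilon/16\ge50mk$ and $(k-d)\ln(J/4)\ge k\gamma/32$ are at least $\Lambda+k/64$. The probabilities in (2) and (3) are thus at most $\delta/4$ each. Together with Proposition 9, this shows that with confidence $1-\delta$ every $z$ satisfies

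$$
V(z)\le\varepsilon/\kappa\ \Rightarrow\ \nu(z)<k\ \Rightarrow\ z\in\mathbb K\ \Rightarrow\ \nu(z)<N\varepsilon/2\ \Rightarrow\ V(z)\le\varepsilon .
$$

Finally, (13) has $O(RM(hp+m))$ constraints and variables. We have $h=O(am/\varepsilon)$, $ae^{3a}=O((mR)^{1/4})$ and $R=O(d\ln(mp/(\varepsilon\delta)))$. This gives (7). ∎

### 3.3 Consequences for SMPC

Consider the setting of [1]. The system $x^+=A(q)x+B(q)u$ has $n_x$ states, $n_u$ inputs and iid uncertainty, and $(A(q),B(q))$ lies in a known polytope $\bar{\mathbb G}$. Predicted inputs have the form $u_l=Fx_l+v_l$ over a horizon $T\ge2$. The cost $J_T(x,\mathbf v)$ is convex quadratic.

The predictions are linear in $z=(x,\mathbf v)\in\mathbb R^D$, where $D=n_x+Tn_u$. The $n_c$ probabilistic constraints on predicted states, predicted inputs and the terminal state therefore have the form $V_j(z)\le\varepsilon_j$. We assume $\varepsilon_j\le1/2$.

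Let $\mathbb D_\theta$ be the set of $z$ that satisfy the hard constraint $H_uu_0\le\mathbf 1$ and $V_j(z)\le\theta\varepsilon_j$ for all $j$. Let $\hat{\mathbb D}$ be the polyhedron obtained from $\mathbb D_1$ by replacing each probabilistic constraint with (13). Here Theorem 5 is applied with $n=0$, $m=D$, $\kappa\ge\kappa_0D$ and confidence parameter $\delta/n_c$.

For any $\mathbb D$, let $\mathbb X(\mathbb D)$ be the union of all sets $\mathbb X$ in which every $x$ admits a $\mathbf v$ with

$$
(x,\mathbf v)\in\mathbb D,\qquad(A+BF)x+Bv_0\in\mathbb X\quad\text{for all }(A,B)\in\bar{\mathbb G}. \tag{15}
$$

The union itself has this property. The SMPC scheme minimizes $J_T$ subject to (15) with $\mathbb X=\mathbb X(\mathbb D)$, which is the first-step constraint of [1]. Denote the infimum by $W(x;\mathbb D)$.

**Proposition 10 (Feasibility and Performance).** *The scheme based on $\hat{\mathbb D}$ is a convex program and is recursively feasible on the convex set $\mathbb X(\hat{\mathbb D})$. With confidence $1-\delta$,*

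$$
\mathbb X(\mathbb D_{1/\kappa})\subseteq\mathbb X(\hat{\mathbb D})\subseteq\mathbb X(\mathbb D_1),\qquad W(\cdot\,;\hat{\mathbb D})\le W(\cdot\,;\mathbb D_{1/\kappa}),
$$

*and applying feasible solutions satisfies the hard input constraints and the one-step conditional chance constraints at all times.*

*Proof.* Since $\hat{\mathbb D}$ is convex and the dynamics are linear, property (15) passes from a set to its convex hull. Hence $\mathbb X(\hat{\mathbb D})$ is convex. Recursive feasibility is immediate from (15).

Theorem 5 and a union bound give $\mathbb D_{1/\kappa}\subseteq\hat{\mathbb D}\subseteq\mathbb D_1$. Both $\mathbb X(\mathbb D)$ and the feasible set in (15) are monotone in $\mathbb D$, which proves the comparisons. Constraint satisfaction follows from $\hat{\mathbb D}\subseteq\mathbb D_1$. ∎

The quadratic sample size is needed even if one asks only for the inclusions between feasible regions.

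**Proposition 11 (Necessity).** *Let $n_x\ge2$, $\varepsilon\le1/2$ and $\kappa\ge en_x$. Suppose a procedure accesses the uncertainty only through $\bar{\mathbb G}$ and $N$ samples of $(A,B)$. Suppose that, for every system with risk levels $\varepsilon_j=\varepsilon$, it returns with confidence $2/3$ a convex set between $\mathbb X(\mathbb D_{1/\kappa})$ and $\mathbb X(\mathbb D_1)$. Then*

$$
N\ge\frac{c\,n_x^2}{\varepsilon\ln^2(\kappa/n_x)} .
$$

*Proof.* Write $x=(\xi,s)\in\mathbb R^{n_x-1}\times\mathbb R$. Take the dynamics $\xi^+=0$, $s^+=G\xi$, with $B=0$, $F=0$ and state constraint $s\le1$. The state vanishes after two steps, so $\mathbb X(\mathbb D_\theta)=\mathbb C_{\theta\varepsilon}\times\mathbb R$.

Let the law of $G$ range over the finite family from the proof of (4), with $n=0$ and $m=n_x-1$. One polytope $\bar{\mathbb G}$ covers all these systems. The section $s=0$ of the returned set is then a design that achieves (1) on this family, and (4) applies. ∎

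## 4 Conclusions and Future Work

A convex offline constraint that is safe and has polynomially bounded conservatism needs, in the worst case and up to logarithms, $m(n+m)/\varepsilon$ samples. A polynomial-size linear system attains this rate, with conservatism of the optimal order $m$. Under the conditions of Corollary 6, the two bounds agree up to a constant.

The lower bound concerns distribution-free constraint sets. It leaves room for savings when the distribution has known structure, or when only the optimizer of one fixed cost matters. The constants in the upper bound are large and have not been optimized. The size bound (7) covers the chance constraints but not the invariant set in (15), and stability is not addressed here.

Two gaps remain in the rates: a factor $\ln m$ at constant $\varepsilon$, and the exact dependence on $\gamma$ when $\kappa/m$ is large. In particular, we do not know whether, for fixed $\varepsilon$, a linear number of samples can achieve any finite conservatism.

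## Appendix A: Violation Counts

Vapnik's relative deviation inequality [14] states that

$$
\Pr\{\exists z:\ V(z)-\nu(z)/N>t\sqrt{V(z)}\}\le4\Pi(2N)e^{-Nt^2/4}.
$$

Taking $t=\sqrt\varepsilon/2$ gives (2).

For (3), we use the standard symmetrization argument with a large auxiliary sample. Draw $(J-1)N$ further samples. Suppose the original sample has a witness $z$ for the event in (3). Its expected number of new violations is at most $k/2$, so it has at most $k$ of them with probability at least $1/2$.

Condition on the unordered collection of $JN$ samples, and fix a pattern with $t$ violated samples. Having at least $k$ original and at most $k$ new violations requires $j=\max\{k,t-k\}$ of them to fall in the first $N$ positions. Since $t\le2j$, this has probability at most

$$
\binom tjJ^{-j}\le(4/J)^j\le(4/J)^k .
$$

The probability in (3) is therefore at most $2\Pi(JN)(4/J)^k=2\Pi(4N)(4/J)^{k-d}$. ∎

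## Appendix B: Proof of Lemma 8

*Reweighting (after [12]).* Put $\alpha=2m/|T|$. For weights $\rho\in[0,1]^T$, let $g_i=\rho_ib_i$ and $\Sigma=\sum_ig_ig_i^\top$. Given $\eta>0$, maximize $\sum_i\rho_i$ over the nonempty compact set defined by

$$
\ell_i:=g_i^\top(\Sigma+\eta I)^{-1}g_i\le\alpha,\qquad i\in T .
$$

Increasing $\rho_i$ does not increase any other $\ell_j$. At a maximizer, $\rho_i<1$ therefore implies $\ell_i=\alpha$. Since $\sum_i\ell_i\le m$, at least $|T|/2$ weights equal one.

Let $\eta\to0$ along a subsequence on which the weights converge. At least $|T|/2$ limiting weights equal one, and $g_ig_i^\top\preceq\alpha\Sigma$ for all $i$. Set $g_i=0$ outside $T$, and define $\zeta=\sum_ig_i$.

A block misses all indices of weight one with probability at most $e^{-\mu}$. It thus suffices to write $\zeta$ as a combination of all the drawn $g_i$ with strictly positive coefficients. This is trivial if all $g_i$ vanish. Otherwise, choose coordinates on their span in which $\Sigma=I$, so that $\|g_i\|^2\le\alpha$.

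*Balancing (after [11]).* Split the block into two halves $H_1,H_2$ of $h$ draws each. With $\pi=h/N$, and with sums counted with multiplicity, define

$$
\Sigma_j=\frac1\pi\sum_{i\in H_j}g_ig_i^\top,\qquad\Delta_j=\zeta-\frac1\pi\sum_{i\in H_j}g_i,\qquad j=1,2 .
$$

Then $\mathbb E\Sigma_j=I$, $\mathbb E\Delta_j=0$ and $\pi/\alpha=\mu/(2m)$.

The matrix Chernoff bound [15] applies to a sum of independent positive semidefinite matrices of dimension at most $m$. If the sum has mean $I$ and each term has norm at most $L$, then its least eigenvalue is at most $1/2$ with probability at most $me^{-1/(8L)}$. With $L=\alpha/\pi$, we obtain $\Sigma_j\succ I/2$ except with probability $me^{-\mu/(16m)}$.

Condition on $H_1$ with $\Sigma_1\succ I/2$. For a draw $i\in T$ in $H_1$, the vector $y=\Sigma_1^{-1}g_i$ has norm at most $2\sqrt\alpha$. The variable $y^\top\Delta_2$ is a sum of independent centered terms, each bounded by $4\alpha/\pi$, with total variance at most $\|y\|^2/\pi\le4\alpha/\pi$. Bernstein's inequality gives

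$$
\Pr\{y^\top\Delta_2\le-1\mid H_1\}\le\exp\Big(-\frac{3\pi}{32\alpha}\Big)\le e^{-\mu/(22m)} .
$$

Each half contains on average $\mu$ draws from $T$. Take a union bound over these draws, and argue symmetrically for $H_2$. Except with probability $(2m+2\mu)e^{-\mu/(22m)}$, both matrices are invertible and all coefficients are positive in the identity

$$
\sum_{i\in H_1}\frac{1+g_i^\top\Sigma_1^{-1}\Delta_2}{2\pi}\,g_i+\sum_{i\in H_2}\frac{1+g_i^\top\Sigma_2^{-1}\Delta_1}{2\pi}\,g_i=\zeta .
$$

The identity holds because the two sums equal $(\zeta-\Delta_1+\Delta_2)/2$ and $(\zeta-\Delta_2+\Delta_1)/2$. Substituting $g_i=\rho_ib_i$ gives (14). ∎
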